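\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bell}{\boldsymbol{\ell}}
\allowdisplaybreaks

\begin{document}
\title{Minimax Regret of the Non-stationary Delayed Combinatorial Semi-Bandit with Causally Related Rewards}
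\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that receives late feedback in a changing environment must learn from observations that may already be obsolete. We determine what this costs in the non-stationary delayed combinatorial semi-bandit with causally related rewards. The agent selects up to $s$ of $N$ base arms in each of $T$ rounds, feedback arrives $D$ rounds late, and an unknown causal graph amplifies each reward by a factor of at most $w_{\max}$. Suppose that the optimal super arm undergoes $P$ replacements of a base arm, while the mean rewards otherwise vary freely. For $N>2s$ and $T\ge sN$, we prove that the minimax regret is $w_{\max}\min\{sT,\sqrt{N(s+P)T}+(s+P)D\}$ up to a logarithmic factor. The delay is therefore paid once per replacement, whereas in the previous bound its cost grows with $\sqrt{DT}$. A second policy knows neither $P$ nor $w_{\max}$. It attains the same rate up to logarithmic factors, plus a graph-learning cost that depends on neither $P$ nor $D$.
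\end{abstract}

\section{Introduction}
Many decisions are evaluated long after they are made, and conditions change in the meantime. A health authority that monitors a few regions during an epidemic obtains test results days later. By then the local infection rates have moved, and travel has carried cases from one region to another.

Ghoorchian and Maghsudi \cite{GM23} modeled such problems by the non-stationary delayed combinatorial semi-bandit with causally related rewards (NDC bandit). They proposed an upper confidence bound policy with a discount factor $\gamma$. Their regret bound \cite[Theorem 1]{GM23} depends on the smallest suboptimality gap and on the number $\Upsilon_T$ of changes in the mean rewards. It contains terms of order $\Upsilon_T/(1-\gamma)$ and $(1-\gamma)TD$, whose sum is of order at least $\sqrt{\Upsilon_TDT}$. It also contains a term of order at least $T(1-\gamma)^{d-2s}$, where $d$ is the length of the longest causal path. When $d\le 2s$, the bound is thus at least linear in $T$ for every $\gamma$.

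We replace this guarantee by a nearly tight one. Our first policy has regret
\[
\tilde O\Big(w_{\max}\big[\sqrt{N(s+P)T}+(s+P)D+sN\big]\Big),
\]
where $P\le s\Upsilon_T$ counts only the base arms that enter the optimal super arm, and $\tilde O$ hides logarithmic factors. No gap appears, and the delay multiplies neither $T$ nor $N$. With the other parameters fixed, the regret remains $\tilde O(\sqrt T)$ for delays as long as $\sqrt T$, at which point $\sqrt{DT}$ equals $T^{3/4}$. Our second policy adapts to unknown $P$ and $w_{\max}$. We also prove a lower bound that matches the first two terms.

\subsection{Related Works}
Causally related rewards were introduced into semi-bandits in \cite{NGM22}, for stationary environments. The follow-up \cite{NBRM23} lets both the rewards and the graph change. Both works assume immediate feedback and give gap-dependent bounds.

Without delay, piecewise-stationary semi-bandits are treated in \cite{ZWVL20,CWZZ21}. The policy of \cite{CWZZ21} attains the rate $\sqrt{(\Upsilon_T+1)T}$ for general action sets without knowing $\Upsilon_T$, but this rate counts every change of distribution. For $s=1$, the policies of \cite{SK22,AGL23} adapt to the number $S$ of changes of the best arm. Zhang \cite{Z26} recently obtained $O(\sqrt{(S+1)NT}\log^4T)$ regret against all sequences with $S$ switches, for unknown $S$ and an oblivious adversary. That benchmark is more general than ours, but the result concerns one arm per round and immediate feedback.

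Delay costs an additive term in stationary stochastic bandits \cite{JGS13}. In adversarial semi-bandits it costs $s\sqrt{DT}$, even against a fixed action \cite{HZLRC23}. For changing environments, \cite{VGM20} mitigates the delay by means of intermediate signals that arrive at once. To our knowledge, a bound of the form $\sqrt{NST}+SD$ was not known even for $s=1$, a known graph and a known $S$.

Our methods build on several earlier ideas. The basic learner is mirror descent for semi-bandits \cite{ABL14}, restricted to a smaller domain to permit tracking \cite{HW01} and run in interleaved copies \cite{WO02}. Regularizing at both ends of $[0,1]$ and bounding the stability term by the regret itself appear in \cite{ZLW19}; such self-bounding is applied to delayed stationary bandits in \cite{MZS22}. Our second policy shares the architecture of \cite{Z26}: a main learner, challengers on dyadic intervals, a fair coin that separates training from testing, and a learning rate that doubles when the challengers succeed. Randomly scheduled exploration at several scales goes back to \cite{AGO19,WL21}. What we add is a self-bounding argument for moving optima, slowed challengers with a two-sided stopping rule that keeps the delay additive, and graph learning that tolerates zero rewards.

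Section \ref{sec:problem} states the problem. Section \ref{sec:strategy} describes the policies, and Section \ref{sec:analysis} gives their guarantees. Section \ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{GM23}. The base arms form the set $[N]=\{1,\dots,N\}$. The \emph{instantaneous rewards} $\bb_1,\dots,\bb_T\in[0,1]^N$ are independent random vectors with means $\bbeta_t$. Their laws are unknown and fixed in advance, and the coordinates of one vector may be dependent. The causal relations are given by an unknown directed acyclic graph with a nonnegative weighted adjacency matrix $\bA$. The agent knows the integers $1\le s<N$, $T\ge2$ and $0\le D<T$.

\textbf{Game Protocol:}
In round $t$ the agent chooses a \emph{decision vector} $\bx_t$ from $\mathcal X=\{\bx\in\{0,1\}^N:\|\bx\|_0\le s\}$. This generates
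\[
\bz_t=\operatorname{diag}(\bb_t)\bx_t,\qquad \by_t=\bA\by_t+\bz_t .
\]
The pair $(\bz_t,\by_t)$ is revealed at the end of round $t+D$.

\textbf{Expected Regret:}
The payoff of round $t$ is
\begin{equation}\label{eq:payoff}
\one^\top\by_t=\bw^\top\bz_t,\qquad\text{where}\quad \bw^\top=\one^\top(\mathbf I-\bA)^{-1}.
\end{equation}
We call $\bw[i]\ge1$ the \emph{weight} of arm $i$ and set $w_{\max}=\max_i\bw[i]$. Let $\mu_t(\bx)=\sum_i\bw[i]\bbeta_t[i]\bx[i]$, $\mu_t^*=\max_{\bx\in\mathcal X}\mu_t(\bx)$ and $\Delta_t(\bx)=\mu_t^*-\mu_t(\bx)$. The expected regret is
\[
\mathcal R_T=\E\sum_{t=1}^T\Delta_t(\bx_t).
\]

\textbf{Measure of Non-stationarity:}
Let $\mathcal X_s$ consist of the decision vectors with exactly $s$ ones. It contains a maximizer of each $\mu_t$. For a deterministic \emph{reference sequence} $\bu=(\bu_1,\dots,\bu_T)$ in $\mathcal X_s$, define
\[
P(\bu)=\frac12\sum_{t<T}\|\bu_{t+1}-\bu_t\|_1,\qquad G(\bu)=\sum_{t=1}^T\Delta_t(\bu_t).
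\]
The number of replacements in the optimal super arm is $P_T=\min\{P(\bu):G(\bu)=0\}$. If $\bbeta_t$ changes $\Upsilon_T$ times, then $P_T\le s\Upsilon_T$. On the other hand, $P_T$ can be zero while $\Upsilon_T=T-1$. Throughout, we write
\[
\Lambda=\log(4NT),\qquad B=D+1,\qquad K=\Lambda N/s .
\]

\section{Decision-Making Strategy}\label{sec:strategy}
Each policy has two components. The first turns the feedback into a \emph{gain} $\bg_t[i]\in[0,1]$ for each selected arm. The second selects decision vectors from these gains.

\subsection{Online Graph Learning under Delayed Feedback}
By \eqref{eq:payoff}, only $\bw$ has to be learned. The analysis in \cite{GM23} takes the graph to be identified by $N$ initial rounds. This can fail when rewards may be zero, as Bernoulli rewards may. We use two methods that need no such premise.

\textbf{Optimistic Weights:}
Suppose that a bound $W\ge w_{\max}$ is known. Let $V_t=\operatorname{span}\{\bz_1,\dots,\bz_t\}$, with $V_0=\{\mathbf 0\}$. If the unit vector $\be_i$ lies in $V_{t-1}$, then the equations \eqref{eq:payoff} of the earlier rounds determine $\bw[i]$. We set $\bar\bw_t[i]=\bw[i]$ in that case, and $\bar\bw_t[i]=W$ otherwise. The vector $\bar\bw_t$ is needed only when the feedback of round $t$ arrives, and it is available by then.

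\textbf{Probes:}
A \emph{probe} plays $\be_i$ for a uniformly random arm $i$. It \emph{succeeds} if $\bb_t[i]>0$, in which case it reveals $\bw[i]$. Let $n_0=\min\{T,\lceil N\sqrt{T/s}\rceil\}$. Until the agent has received a successful probe of every arm, round $t$ is a probe with probability $1$ if $t\le n_0$, and with probability $n_0/T$ otherwise.

Put $\hat\bw_t[i]=\bw[i]$ if a probe of $i$ succeeded before round $t$, and $\hat\bw_t[i]=0$ otherwise. Let $W_t$ be the least power of two that is at least $\max\{1,\|\hat\bw_t\|_\infty\}$, with $W_t=1$ for $t\le0$. The agent knows $W_{t-D}$ at the start of round $t$.

\subsection{Adaptive Decision Vector Selection}
Let $\mathcal P=\{\bp\in[0,1]^N:\one^\top\bp=s\}$, which is the convex hull of $\mathcal X_s$. Define
\[
\mathcal P_\eps=(1-\eps)\mathcal P+\frac{\eps s}N\one,\qquad
\KL(\bq\|\bp)=\sum_i\Big(\bq[i]\log\frac{\bq[i]}{\bp[i]}+(1-\bq[i])\log\frac{1-\bq[i]}{1-\bp[i]}\Big).
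\]

A \emph{tracker of accuracy $\eps$} runs on an interval of rounds, which it cuts into consecutive batches of length $B$; the last batch may be shorter. Throughout batch $n$ it holds a point $\bp_t=\bp^{(n)}\in\mathcal P_\eps$, starting from $\bp^{(1)}=\bp^{(2)}=\frac sN\one$. Its \emph{proposal} in round $t$ is a freshly drawn $\bar\bx_t\in\mathcal X_s$ with mean $\bp_t$. It learns only from the rounds \emph{assigned} to it, for which it is told the gains of the proposed arms. With $\eta=\eps s/N$, its update is
\begin{equation}\label{eq:update}
\bp^{(n+2)}=\operatorname*{argmin}_{\bq\in\mathcal P_\eps}\Big\{\eta\,\bq^\top\hat\bell^{(n)}+\KL(\bq\|\bp^{(n)})\Big\},\qquad
\hat\bell^{(n)}[i]=\sum_t\frac{(1-\bg_t[i])\bar\bx_t[i]}{\bp^{(n)}[i]},
\end{equation}
where $t$ ranges over the assigned rounds of batch $n$. All feedback from batch $n$ arrives before batch $n+2$ begins.

Our first policy, \textbf{Algorithm \ref{alg:track}}, uses one tracker with optimistic weights. It omits each proposed arm with a small probability, which separates the contributions of arms whose weights are still unknown.

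\begin{algorithm}[ht]
\caption{NDC-Track}\label{alg:track}
\textbf{Input:} Bounds $W$ and $P$.
\begin{algorithmic}[1]
\STATE Start a tracker on $[T]$ of accuracy $\eps=\min\big\{\frac12,\frac N{4sB},\sqrt{K(1+P/s)/T}\big\}$, and assign every round to it.
\FOR{$t=1,\dots,T$}
\STATE Draw $\bar\bx_t$ and independent Bernoulli$(1-\eps)$ variables $\zeta_t[i]$. Play $\bx_t[i]=\zeta_t[i]\bar\bx_t[i]$.
\STATE If $t'=t-D\ge1$, report $\bar\bw_{t'}[i]\bz_{t'}[i]/W$ as the gain of each arm $i$ proposed in round $t'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Selection without Prior Knowledge}
When $P$ is unknown, we occasionally test the tracker against faster ones. Let $J=\lceil\log_2T\rceil$. For $j\in[J]$, let $\eps_j=2^{-j}$, let $m_j$ be the least power of two with
\[
m_j\ge4\max\{JK/\eps_j^2,\ \Lambda B/\eps_j\},
\]
and put $\rho_j=K/(\eps_j^2m_j)$ and $c_j=K/\eps_j$. These definitions give
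\begin{equation}\label{eq:scales}
m_{j+1}\ge2m_j,\quad \rho_j\le\frac1{4J},\quad \eps_j\rho_jB\le\frac N{4s},\quad B\le\eps_jm_j,\quad c_j=\rho_j\eps_jm_j\ge2 .
\end{equation}
In particular, $\eps_jm_j$ is nondecreasing in $j$.

Let $k_0$ be the largest $k$ with $m_k\le T$. The \emph{audit routine} passes through stages $k=k_0,k_0-1,\dots,1$, and plays arbitrarily if $k_0$ does not exist. If stage $k$ begins in round $t_0$, it discards all earlier data and proceeds as follows.
\begin{enumerate}
\item A \emph{main tracker} of accuracy $\eps_k$ is started on $[t_0,T]$.
\item For each $j\le k$, the rounds $t_0,t_0+1,\dots$ are cut into consecutive \emph{windows of scale $j$}, of length $m_j$. Each window contained in $[t_0,T]$ is \emph{audited}, independently, with probability $r_j=\eps_jm_j/(\eps_km_k)$. An audited window receives its own tracker of accuracy $\eps_j$, called its \emph{auditor}.
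\item A fair coin makes each round a \emph{training} round or a \emph{test} round. A training round is assigned to the main tracker with probability $2\rho_k$. A test round receives one label: each of $+j$ and $-j$ has probability $\rho_j$ for $j\le k$, and the remaining probability goes to the label $0$.
\item If the label is $+j$ and an auditor of scale $j$ is in force, the round is assigned to that auditor and its proposal is played. In every other round, the proposal of the main tracker is played.
\item The \emph{score} of an audit of scale $j$ starts at zero. It increases by $\bg_t^\top\bx_t/s$ in rounds labeled $+j$ and decreases by $\bg_t^\top\bx_t/s$ in rounds labeled $-j$. The \emph{verdict} falls in the first round of the window in which the absolute score is at least $100c_j$. It is an \emph{alarm} if the score is positive. The auditor stays in force until the window ends, the stage ends, or $D$ rounds have passed since the verdict.
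\item Let $\sigma$ be the round of the $\Theta_k$-th alarm, where $\Theta_k=\lceil JT/m_k\rceil$. Put $\sigma=T$ if there are fewer alarms or if $k=1$. The last round of the stage is $\tau=\min\{\sigma+D,T\}$.
\end{enumerate}
A verdict becomes known $D$ rounds after it falls, so these rules use only feedback that has arrived. \textbf{Algorithm \ref{alg:audit}} combines the routine with probes.

\begin{algorithm}[ht]
\caption{NDC-Audit}\label{alg:audit}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE If $t=1$ or $W_{t-D}\ne W_{t-D-1}$, start a new copy of the audit routine, with parameters $T$ and $D$.
\STATE If round $t$ is a probe, play it. Otherwise let the current copy play. Its clock counts only its own rounds.
\STATE Report each round $t'$ of the copy to it after exactly $D$ further rounds on that clock, using the gains $\bg_{t'}[i]=\min\{\hat\bw_{t'}[i]/W_{t'-D},1\}\,\bb_{t'}[i]$ of the selected arms.
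\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}
Both upper bounds hold for a general reference sequence. Taking an optimal one with the fewest replacements gives $G(\bu)=0$ and $P(\bu)=P_T$. Other choices let the bounds disregard replacements that are brief or of little value.

\begin{theorem}\label{thm:track}
Let $W\ge w_{\max}$. For every reference sequence $\bu$ with $P(\bu)\le P$, NDC-Track satisfies
\[
\mathcal R_T\le2G(\bu)+W\Big[36\sqrt{N(s+P)T\Lambda}+100(s+P)(D+1)\Lambda+32sN\Big].
\]
\end{theorem}

\begin{theorem}\label{thm:audit}
Let $\pi=\min_{t,i}\Prob(\bb_t[i]>0)$, with the convention $s/0=\infty$. There is an absolute constant $C$ such that, for every reference sequence $\bu$ and with $P=P(\bu)$, NDC-Audit satisfies
\[
\mathcal R_T\le C\Lambda G(\bu)+C\Lambda^2w_{\max}\Big[\sqrt{N(s+P)T}+(s+P)D+N\min\Big\{\frac s\pi,\sqrt{sT}\Big\}\Big].
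\]
If $\bw$ is known, the audit routine alone satisfies this bound without the last term.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N>2s$, $W\ge1$ and $P\ge0$. For every policy, even one that knows $\bA$ and $P$, there is an instance with $w_{\max}=W$, $\pi=1$ and $\Upsilon_T\le P/s$, hence $P_T\le P$, on which
\[
\mathcal R_T\ge cW\min\Big\{sT,\ \sqrt{N(s+P)T}+(s+P)D\Big\}.
\]
\end{theorem}

The proofs are in Appendix \ref{app:main}. Every policy has regret at most $sw_{\max}T$, and $sN\le\sqrt{N(s+P)T}$ when $T\ge sN$. Hence, for $N>2s$ and $T\ge sN$, Theorems \ref{thm:track} and \ref{thm:lower} determine the minimax regret within a factor $O(\Lambda)$. In the parameters of \cite{GM23}, it is
\[
\tilde\Theta\Big(w_{\max}\min\big\{sT,\ \sqrt{sN(\Upsilon_T+1)T}+s(\Upsilon_T+1)D\big\}\Big).
\]
Theorem \ref{thm:audit} attains the minimax rate up to logarithmic factors whenever $T\ge sN/\pi^2$ or $P\ge sN$. The upper bounds also hold for random or reward-dependent delays bounded by $D$, since the agent can hold each observation until it is $D$ rounds old.

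\section{Conclusion}\label{sec:conclusion}
We determined the minimax regret of the NDC bandit up to a logarithmic factor. It is governed by the number of replacements in the optimal super arm, and each replacement incurs the delay once. The study is theoretical, and it relies on the error-free structural equations of \cite{GM23}. We have not determined the exact logarithmic factors. We also do not know whether the last term of Theorem \ref{thm:audit} can be reduced to $sN$ when rewards may vanish for long periods.

\section{Appendix}
\subsection{Notations}
The lemmas on trackers and audits concern arbitrary independent gain vectors $\bg_1,\dots,\bg_T\in[0,1]^N$. Put $\bell_t=\one-\E\bg_t$ and define the normalized gap
\[
\delta_t(\bp)=\frac1s\Big(\bell_t^\top\bp-\min_{\bq\in\mathcal P}\bell_t^\top\bq\Big)\in[0,1],\qquad\bp\in\mathcal P .
\]
It is affine in $\bp$. Fix a reference sequence $\bu$. For an interval $I$, let
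\[
P_I=\frac12\sum_{t:\,t,t+1\in I}\|\bu_{t+1}-\bu_t\|_1,\qquad L_I=1+\frac{P_I}s,\qquad\Gamma_I=\sum_{t\in I}\delta_t(\bu_t).
\]
We use Freedman's inequality \cite{F75} in the following form. If a martingale $M$ starts at zero, has increments bounded by $R$ in absolute value, and has total conditional variance at most $v$, then
\[
\Prob\big(\max_t|M_t|\ge a\big)\le2\exp\Big(-\frac{a^2}{2v+2Ra/3}\Big).
\]

\subsection{Main Results}\label{app:main}
In the first lemma, the delay restricts the parameters but does not appear in the bound.

\begin{lemma}\label{lem:tracker}
Let $\eps\in[\frac1{4T},\frac12]$ and $\rho\in(0,1]$ satisfy $\eps\rho B\le N/(4s)$. Run a tracker of accuracy $\eps$ on an interval $I$. Suppose that each round of a fixed set $\mathcal T\subseteq I$ is assigned to it independently with probability $\rho$, and that no other round is. Then
\[
\E\sum_{t\in\mathcal T}\delta_t(\bp_t)\le2\Gamma_I+10\eps|I|+\frac{17KL_I}{\eps\rho}.
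\]
Suppose now that $\rho=1$ and that each reported gain $\bg_t[i]$ is replaced by a value $\tilde\bg_t[i]\in[\bg_t[i],1]$ determined by the rounds up to $t$. Then the bound holds with the additional term $4\E[Z]/s$, where $Z$ is the sum of $\tilde\bg_t[i]-\bg_t[i]$ over all reports.
\end{lemma}

\begin{proof}
The hypothesis says that $\eta\rho B\le1/4$. Every coordinate of a point of $\mathcal P_\eps$ is at least $\eta$.

\emph{Step 1: a lower bound on the gap.}
Let $O_t$ index $s$ smallest entries of $\bell_t$, and let $\theta_t\in[0,1]$ be the largest of these entries. For $\bp\in\mathcal P$ with coordinates $p_i$, the identity $\sum_ip_i=s$ gives
\begin{equation}\label{eq:gap}
s\delta_t(\bp)=\sum_{i\notin O_t}p_i|\bell_t[i]-\theta_t|+\sum_{i\in O_t}(1-p_i)|\bell_t[i]-\theta_t|\ge\sum_ip_i(1-p_i)|\bell_t[i]-\theta_t|.
\end{equation}

\emph{Step 2: one update.}
Fix a batch and condition on all earlier rounds. Let $\bp$ be its point, $\hat\bell$ its loss estimate, and $\bp^+$ the result of \eqref{eq:update}. In Steps 2 and 3, $t$ ranges over the $n\le B$ rounds of the batch that lie in $\mathcal T$. Let $\xi_t$ indicate that $t$ is assigned, and define $\bX=(X_i)$ by
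\[
X_i=\sum_tY_{t,i},\qquad Y_{t,i}=\xi_t\Big(\frac{(1-\bg_t[i])\bar\bx_t[i]}{p_i}-\theta_t\Big).
\]
The vectors $\bX$ and $\hat\bell$ differ by a multiple of $\one$, so they produce the same update. Minimizing coordinate by coordinate shows that
\[
\min_{\bq\in[0,1]^N}\big\{\eta\bq^\top\bX+\KL(\bq\|\bp)\big\}=-\Phi(\bX),\qquad\Phi(\bX)=\sum_i\log(1-p_i+p_ie^{-\eta X_i}).
\]
Since $\KL$ is a Bregman divergence, first-order optimality of $\bp^+$ gives, for all $\bv\in\mathcal P_\eps$,
\[
\eta\bv^\top\bX+\KL(\bv\|\bp)\ge\eta(\bp^+)^\top\bX+\KL(\bp^+\|\bp)+\KL(\bv\|\bp^+).
\]
Consequently,
\begin{equation}\label{eq:omd}
-\eta\bv^\top\bX\le\KL(\bv\|\bp)-\KL(\bv\|\bp^+)+\Phi(\bX).
\end{equation}

\emph{Step 3: the expectation of $\Phi$.}
For fixed $i$, the variables $Y_{t,i}$ are independent, with $Y_{t,i}\ge-1$, $\E Y_{t,i}=\rho(\bell_t[i]-\theta_t)$ and $\E Y_{t,i}^2\le2\rho/p_i$. Put $a_i=\eta\E X_i$ and $\nu_i=2\eta^2\rho n/p_i$. Then $|a_i|\le1/4$ and $\nu_i\le1/2$.

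The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\E e^{-\eta X_i}\le e^{\nu_i-a_i}$. Applied to a centered Bernoulli variable, it also gives $\log(1-p+pe^y)\le py+p(1-p)y^2$ for $|y|\le1$. By Jensen's inequality,
\begin{align*}
\E\Phi(\bX)&\le\sum_i\big[p_i(\nu_i-a_i)+2p_i(1-p_i)(\nu_i^2+a_i^2)\big]\\
&\le\sum_i\big[-p_ia_i+2p_i\nu_i+\tfrac12p_i(1-p_i)|a_i|\big]\\
&\le-\eta\bp^\top\E\bX+4\eta^2\rho nN+\frac{\eta\rho s}2\sum_t\delta_t(\bp),
\end{align*}
where the last line uses \eqref{eq:gap}. We have $(\bp-\bv)^\top\E\bX=\rho s\sum_t(\delta_t(\bp)-\delta_t(\bv))$. Taking expectations in \eqref{eq:omd} and dividing by $\eta\rho s$ therefore yields
\begin{equation}\label{eq:batch}
\frac12\sum_t\delta_t(\bp)\le\sum_t\delta_t(\bv)+4\eps n+\frac{\KL(\bv\|\bp)-\E\KL(\bv\|\bp^+)}{\eta\rho s}.
\end{equation}

\emph{Step 4: summation.}
For a batch $I'$, take $\bv=(1-\eps)\bu_{\min I'}+\frac{\eps s}N\one$. Then $\delta_t(\bv)\le\delta_t(\bu_t)+\eps+P_{I'}/s$ for $t\in I'$.

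On $\mathcal P_\eps$, both $p_i$ and $1-p_i$ are at least $\eps/N$, so $|\log(p_i/(1-p_i))|\le\Lambda$. Hence, for $\bp\in\mathcal P_\eps$, the function $\KL(\cdot\|\bp)$ is $2\Lambda$-Lipschitz on $\mathcal P_\eps$ in the $\ell_1$ norm. Along the batches of one parity, the first $\bv$ is within distance $2s$ of the first $\bp$, and $\bv$ moves a total distance of at most $2P_I$. The divergence differences of that parity thus sum to at most $4\Lambda(s+P_I)$. Summing \eqref{eq:batch} over both parities gives
\[
\frac12\E\sum_{t\in\mathcal T}\delta_t(\bp_t)\le\Gamma_I+5\eps|I|+BL_I+\frac{8\Lambda L_I}{\eta\rho}.
\]
The first claim follows from $B\le1/(4\eta\rho)$ and $\Lambda/\eta=K/\eps$.

\emph{Step 5: inflated reports.}
Let $Z_i\ge0$ be the total inflation of arm $i$ in a batch. The update now uses $\tilde X_i=X_i-Z_i/p_i$, and $-\eta\tilde X_i\le\eta B\le1/4$. On $y\le1/4$, the derivative of $\log(1-p+pe^y)$ is at most $2p$. Hence $\Phi(\tilde\bX)\le\Phi(\bX)+2\eta\sum_iZ_i$. Also $-\bv^\top\bX\le-\bv^\top\tilde\bX$. Thus \eqref{eq:omd} holds with $2\eta\sum_iZ_i$ added on the right, and Steps 3 and 4 give the second claim.
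\end{proof}

The next lemma bounds how often an optimistic weight is used.

\begin{lemma}\label{lem:rank}
In NDC-Track, let $U_t=\{i:\bar\bx_t[i]=1,\ \bb_t[i]>0,\ \be_i\notin V_{t-1}\}$. Then $\E\sum_t|U_t|\le N(2/\eps+8s)$.
\end{lemma}

\begin{proof}
Condition on the earlier rounds, on $\bar\bx_t$ and on $\bb_t$, and suppose that $U_t\neq\emptyset$. Choose $n=\min\{|U_t|,\lfloor1/(2\eps)\rfloor\}$ arms of $U_t$, and condition also on $\zeta_t[i]$ for all other arms. Let $\bz$ be the value of $\bz_t$ when none of the chosen arms is omitted.

If $\bz\notin V_{t-1}$, then $\bz_t\notin V_{t-1}$ with probability at least $(1-\eps)^n\ge1/2$. If $\bz\in V_{t-1}$, then omitting exactly one chosen arm $i$ gives $\bz_t=\bz-\bb_t[i]\be_i\notin V_{t-1}$. Exactly one is omitted with probability $n\eps(1-\eps)^{n-1}\ge n\eps/2$. In both cases, since $|U_t|\le s$, the dimension grows with probability at least
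\[
\frac{n\eps}2\ge\min\Big\{\frac{|U_t|\eps}2,\frac18\Big\}\ge\frac{|U_t|}{2/\eps+8s}.
\]
The claim follows because the dimension grows at most $N$ times.
\end{proof}

For the next two lemmas, fix a stage $k$ of the audit routine and condition on the history before its first round $t_0$. We extend the stage for the purpose of analysis. The coins, the labels and the main tracker $(\bp_t)$ continue until round $T$. Every window in $[t_0,T]$, audited or not, has an auditor that runs through the whole window. In each round labeled $+j$, the auditor of scale $j$ draws a proposal and learns its gains, whether or not it is played, and the score uses this proposal.

The main tracker learns only from training rounds, and an auditor only from rounds with its own label. The extension therefore agrees with the real process while the stage lasts and the auditor is in force. Call a window \emph{positive} if its score reaches a positive verdict. The alarms are the audited positive windows.

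Let $f_t=\delta_t(\bp_t)$ in test rounds and $f_t=0$ in training rounds, and write $f(I)=\sum_{t\in I}f_t$. Let $\mathcal H$ be generated by all the fair coins and by all randomness of the training rounds. Given $\mathcal H$, the $\bp_t$ and $f_t$ are fixed, and the labels, gains and sampling randomness of different test rounds are independent. A window $I\subseteq[t_0,T]$ of scale $j$ is \emph{heavy} if $f(I)>200\eps_jm_j$. It is \emph{calm} if $P_I\le s$ and $\Gamma_I\le\eps_jm_j$.

\begin{lemma}\label{lem:test}
Every window $I\subseteq[t_0,T]$ of scale $j\le k$ satisfies
\[
\Prob(I\text{ is positive}\mid\mathcal H)\le\frac{f(I)}{92\eps_jm_j}+\frac1{100T}.
\]
If $I$ is heavy and calm, this probability is at least $1/3$.
\end{lemma}

\begin{proof}
Condition on $\mathcal H$. Let $\bq_t$ be the auditor's point, and let $R_t$ be the sum of $\delta_{t'}(\bq_{t'})$ over the test rounds $t'\le t$ of $I$. In a test round, the increment of the score has conditional mean $\rho_j(\delta_t(\bp_t)-\delta_t(\bq_t))$. Hence the score is
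\[
S_t=\rho_jf([\min I,t])-\rho_jR_t+M_t,
\]
where $M$ is a martingale with increments bounded by $2$ and total conditional variance at most $2\rho_jm_j=2K/\eps_j^2$. Freedman's inequality gives
\[
\Prob\big(\max_t|M_t|\ge8c_j\big)\le2\exp\Big(-\frac{64K}{4+32\eps_j/3}\Big)\le2e^{-6K}\le\frac1{100T}.
\]
Outside this event, a positive verdict forces $\rho_jf(I)\ge92c_j$, that is, $f(I)\ge92\eps_jm_j$. This proves the first claim.

If $I$ is calm, apply Lemma \ref{lem:tracker} with $\mathcal T$ the set of test rounds of $I$. It gives
\[
\rho_j\E R_{\max I}\le\rho_j(2+10+34)\eps_jm_j=46c_j .
\]
By Markov's inequality, the bounds $\rho_jR_{\max I}<92c_j$ and $\max_t|M_t|<8c_j$ hold together with probability at least $1/3$. The score then stays above $-100c_j$. If $I$ is heavy, it also ends above $100c_j$, so $I$ is positive.
\end{proof}

\begin{lemma}\label{lem:stage}
The regret of stage $k$ satisfies
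\begin{equation}\label{eq:stage}
\E\sum_{t=t_0}^\tau\delta_t(\bx_t)\le\E\sum_{t=t_0}^\tau\delta_t(\bp_t)+26\eps_kT=2\E f([t_0,\tau])+26\eps_kT .
\end{equation}
Moreover, let $Q_k$ be the sum of $\eps_jm_j$ over all heavy calm windows $I$, of all scales $j\le k$, with $\min I\le\sigma$. If $k\ge2$, then $\E Q_k\le6J\eps_kT$.
\end{lemma}

\begin{proof}
Whether the stage is running in round $t$, and which auditors are in force, is decided before the coin and the label of that round are drawn. The equality in \eqref{eq:stage} follows because the coin is fair. Furthermore, the conditional mean of $\delta_t(\bx_t)-\delta_t(\bp_t)$ is minus the sum of the conditional mean increments of the scores of the auditors in force. Hence $\E\sum_{t=t_0}^{\tau}(\delta_t(\bx_t)-\delta_t(\bp_t))$ is minus the expected sum of the audit scores, each taken in the last round in which its auditor is in force.

Up to and including its verdict, a score is at least $-100c_j-1$. Afterward it loses at most the number of labels $-j$ in the next $D$ rounds, whose mean is at most $\rho_jD\le c_j/4$. Each audit thus contributes at most $101c_j$ in expectation. The total contribution is at most
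\[
\sum_{j\le k}\frac T{m_j}\,r_j\cdot101c_j=101k\rho_k\eps_kT\le26\eps_kT .
\]

For the second claim, condition on $\mathcal H$ and fix a heavy calm window $I$ of scale $j$. The event $\{\sigma\ge\min I\}$ depends only on earlier rounds and on the audit decisions for windows that start earlier. It is therefore independent of the event that $I$ is audited and positive, which has probability at least $r_j/3$ by Lemma \ref{lem:test}. Since $\eps_jm_j=r_j\eps_km_k$, we obtain
\[
\E Q_k\le3\eps_km_k\,\E\,\#\{I:\ \min I\le\sigma,\ I\text{ is audited and positive}\}.
\]
At most $\Theta_k-1$ of the counted windows have their verdict before $\sigma$. The others contain $\sigma$, so there are at most $J$ of them. Finally, $\Theta_k-1+J\le2JT/m_k$ because $m_k\le T$.
\end{proof}

\begin{lemma}\label{lem:routine}
With $L=L_{[T]}$ and $\Gamma=\Gamma_{[T]}$, the audit routine satisfies
\[
\E\sum_{t=1}^T\delta_t(\bx_t)\le10^4J\max\big\{\Gamma,\ \sqrt{8JKLT},\ 8\Lambda BL\big\}.
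\]
\end{lemma}

\begin{proof}
Let $h$ be the largest $k\in[J]$ with $Lm_k\le T$ and $\Gamma\le\eps_kT$. If there is none, put $h=0$ and $\eps_0=1$. Since $m_J>T$, we have $h<J$, and one of the two conditions fails at $h+1$. The definition of $m_{h+1}$ then gives
\[
\eps_hT=2\eps_{h+1}T\le2\max\big\{\Gamma,\sqrt{8JKLT},8\Lambda BL\big\}.
\]
It remains to bound the regret by $5000J\eps_hT$. This is trivial for $h=0$, so assume that $1\le h\le k_0$.

\emph{Stages $k\le h$.}
Both conditions hold at $k$. Each round is assigned to the main tracker with probability $\rho_k$, so Lemma \ref{lem:tracker} gives
\[
\E\sum_{t=t_0}^T\delta_t(\bp_t)\le2\Gamma+10\eps_kT+17L\eps_km_k\le29\eps_kT .
\]
By \eqref{eq:stage}, the stage costs at most $55\eps_kT$ once it is reached. Also $\E f([t_0,T])\le15\eps_kT$. By Lemma \ref{lem:test}, the expected number of alarms is at most
\[
\sum_{j\le k}\Big(r_j\frac{15\eps_kT}{92\eps_jm_j}+\frac1{100}\Big)\le\frac{JT}{4m_k}\le\frac{\Theta_k}4 .
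\]
The next stage is therefore reached with conditional probability at most $1/4$. Together, these stages cost at most $\sum_{k\le h}4^{k-h}\,55\eps_kT\le110\eps_hT$.

\emph{Stages $k>h$.}
Let $\mathcal S=[t_0,\tau]$ be such a stage, and put $f'(I)=f(I\cap[t_0,\sigma])$. For a window $I$ of scale $j\le h$, write $\omega(I)=\eps_jm_j$, and call $I$ \emph{marked} if $f'(I)>200\omega(I)$. We claim that
\begin{equation}\label{eq:cover}
f'(I)\le200\omega(I)+200\sum_{\text{marked }I'\subseteq I}\omega(I').
\end{equation}
This is clear for unmarked windows, and no window of scale $1$ is marked because $f_t\le1$. A marked window $I$ of scale $j$ is a disjoint union of windows of scale $j-1$, whose values of $\omega$ sum to $2\omega(I)$. Adding \eqref{eq:cover} over them proves the claim by induction on $j$.

A marked window of scale $j$ falls into one of three classes.
\begin{itemize}
\item It contains $\sigma$. There is at most one such window.
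\item It lies in $[t_0,\sigma]$ and is not calm. There are at most $P_{\mathcal S}/s+\Gamma_{\mathcal S}/(\eps_jm_j)$ such windows.
\item It lies in $[t_0,\sigma]$ and is calm. It is then heavy and is counted in $Q_k$.
\end{itemize}
Sum \eqref{eq:cover} over the windows of scale $h$ that meet $[t_0,\sigma]$, whose total length is at most $|\mathcal S|+m_h$. The rounds after $\sigma$ add at most $D\le\eps_hm_h$. Thus
\[
f(\mathcal S)\le200\Big[\eps_h|\mathcal S|+J\eps_hm_h\Big(3+\frac{P_{\mathcal S}}s\Big)+J\Gamma_{\mathcal S}+Q_k\Big].
\]

The stages are disjoint, so the quantities $|\mathcal S|$, $P_{\mathcal S}/s$ and $\Gamma_{\mathcal S}$ sum to at most $T$, $T/m_h$ and $\eps_hT$, respectively. There are at most $k_0-h\le m_{k_0}/m_h\le T/m_h$ such stages. By Lemma \ref{lem:stage}, $\sum_{k>h}\E Q_k\le6J\eps_hT$. Hence the expected sum of the $f(\mathcal S)$ is at most $2400J\eps_hT$. By \eqref{eq:stage}, these stages cost at most $(4800J+26)\eps_hT$. Adding the cost $110\eps_hT$ of the other stages completes the proof.
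\end{proof}

\subsubsection{Proof of Theorem \ref{thm:track}}
\begin{proof}
Put $L=1+P/s$. If $\eps=1/2$, then $T\le2\sqrt{KLT}$ and the trivial bound $\mathcal R_T\le sWT$ suffices. Otherwise,
\begin{equation}\label{eq:tuning}
\eps T\le\sqrt{KLT},\qquad\frac{KL}\eps\le\sqrt{KLT}+4\Lambda BL .
\end{equation}
The vectors $\bg_t[i]=\zeta_t[i]\bw[i]\bb_t[i]/W$ are independent over time and lie in $[0,1]^N$. Each report lies in $[\bg_t[i],1]$ and equals $\bg_t[i]$ unless $i\in U_t$. Since $\eps\ge1/(4T)$, Lemma \ref{lem:tracker} applies with $\rho=1$ and $Z\le\sum_t|U_t|$.

Given the earlier rounds, the mean of $\Delta_t(\bx_t)$ is
\[
\mu_t^*-(1-\eps)\mu_t(\bp_t)=\eps\mu_t^*+sW\delta_t(\bp_t)\le sW\big(\eps+\delta_t(\bp_t)\big).
\]
Also $sW\Gamma_{[T]}\le G(\bu)$. Lemmas \ref{lem:tracker} and \ref{lem:rank} now give
\begin{align*}
\mathcal R_T&\le2G(\bu)+sW\Big[11\eps T+\frac{17KL}\eps+\frac{8N}{s\eps}+32N\Big]\\
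&\le2G(\bu)+sW\big[36\sqrt{KLT}+100\Lambda BL+32N\big],
\end{align*}
where we used $N/s\le KL$ and \eqref{eq:tuning}. Finally, $s\sqrt{KLT}=\sqrt{N(s+P)T\Lambda}$ and $sL=s+P$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:audit}}
\begin{proof}
Put $F=\sqrt{N(s+P)T}+(s+P)D$. We have $J\le2\Lambda$. Since $s+P\le sT$, we also have $s+P\le\sqrt{N(s+P)T}$. Lemma \ref{lem:routine} therefore gives, for an absolute constant $C'$,
\begin{equation}\label{eq:routine}
s\,\E\sum_t\delta_t(\bx_t)\le C'\Lambda\,s\sum_t\delta_t(\bu_t)+C'\Lambda^2F .
\end{equation}
For known $\bw$, the gains $\bw[i]\bb_t[i]/w_{\max}$ yield the last assertion of the theorem.

\emph{Reduction to \eqref{eq:routine}.}
Condition on the times, arms and outcomes of all probes. Whether a round is a probe depends only on earlier probes and an independent coin. The reward vectors of the other rounds therefore remain independent with their original laws, while all $\hat\bw_t$ and $W_t$ are fixed.

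Define $\tilde\mu_t$ and $\tilde\Delta_t$ as $\mu_t$ and $\Delta_t$, but with the weights $\min\{\hat\bw_t[i],W_{t-D}\}$. For all $\bx\in\mathcal X$ we have $0\le\mu_t(\bx)-\tilde\mu_t(\bx)\le e_t$, where
\begin{equation}\label{eq:error}
e_t=w_{\max}\sum_i\bbeta_t[i]\,\Ind\{\hat\bw_t[i]=0\}+sW_t\,\Ind\{W_t\ne W_{t-D}\}.
\end{equation}
Hence $|\Delta_t(\bx)-\tilde\Delta_t(\bx)|\le e_t$.

Apply \eqref{eq:routine} to each copy of the routine, for which $sW_{t-D}\delta_t=\tilde\Delta_t$. To do so, restrict $\bu$ to the rounds of the copy, which does not increase the number of replacements. Then pad these rounds to length $T$ with zero gains and a constant reference vector. The distinct values of $W_t$ are powers of two below $2w_{\max}$, so they sum to at most $4w_{\max}$. Let $\Pi$ be the set of probe rounds. Summing over the copies and removing the conditioning, we obtain
\begin{equation}\label{eq:combine}
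\mathcal R_T\le C'\Lambda G(\bu)+4C'\Lambda^2w_{\max}F+(1+C'\Lambda)\,\E\Big[sw_{\max}|\Pi|+\sum_{t\notin\Pi}e_t\Big].
\end{equation}

\emph{The cost of graph learning.}
Each value of $W_t$ differs from $W_{t-D}$ in at most $D$ rounds. The second term of \eqref{eq:error} thus sums to at most $4sw_{\max}D$.

Let $\chi$ be the first round by whose end every arm has had a successful probe, with $\chi=\infty$ if there is none. If $\chi\le n_0$, then $|\Pi|\le\chi+D$, and the first term of \eqref{eq:error} vanishes outside $\Pi$.

Now condition on the first $n_0$ rounds and suppose that $\chi>n_0$. These rounds are all probes, and $\E|\Pi|\le2n_0$. In a round $t>n_0$ with $\hat\bw_t[i]=0$, arm $i$ has its first success with conditional probability at least $\bbeta_t[i]n_0/(NT)$. Each arm has at most one first success, so
\[
\E\sum_{t>n_0}\sum_i\bbeta_t[i]\,\Ind\{\hat\bw_t[i]=0\}\le\frac{N^2T}{n_0}.
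\]
The right side is at most $sn_0$ if $n_0<T$, and the sum is empty if $n_0=T$.

Altogether, the expectation in \eqref{eq:combine} is at most $sw_{\max}(3\E\min\{\chi,n_0\}+5D)$. While $n$ arms lack a success, a probe reduces their number with probability at least $n\pi/N$. Hence $\E\min\{\chi,n_0\}\le\frac N\pi\sum_{n\le N}\frac1n\le N\Lambda/\pi$. We also have $n_0\le2N\sqrt{T/s}$. Substituting these bounds in \eqref{eq:combine} proves the theorem.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We adapt the change-of-measure argument of \cite{ACFS02}. Let $\bA[1,i]=W-1$ for $i\ge2$, and let all other entries be zero. Then $\bw[1]=1$ and $\bw[i]=W$ for $i\ge2$. Put $N'=N-1$, $\varphi=s/N'\le1/2$ and $L=\min\{\lfloor P/s\rfloor+1,T\}$. Split $[T]$ into $L$ segments, each of length at least $n=\lfloor T/L\rfloor\ge T/(2L)$.

In each segment, independently, declare each arm $i\ge2$ \emph{good} with probability $\varphi$. Fix $\alpha\in(0,1/4]$. Arm $1$ always has reward $1/2$. The other rewards are independent and lie in $\{1/2,1\}$. They equal $1$ with probability $1/2+\alpha$ for good arms and with probability $1/2$ otherwise.

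If a segment has $H$ good arms and $\bx$ selects $H(\bx)$ of them, then
\begin{equation}\label{eq:lbgap}
\Delta_t(\bx)\ge\frac{W\alpha}2\big(\min\{s,H\}-H(\bx)\big).
\end{equation}
Place each good arm in one of $s$ bins uniformly at random. At most $\min\{s,H\}$ bins are occupied, so $\E\min\{s,H\}\ge s(1-(1-1/N')^{N'})\ge5s/8$.

\emph{The delay term.}
Take $\alpha=1/4$. In the first $\min\{n,D+1\}$ rounds of a segment, $\bx_t$ is independent of the good set of that segment, so $\E H(\bx_t)\le s/2$. By \eqref{eq:lbgap}, each such round costs at least $Ws/64$. The regret, averaged over the instances, is at least $\frac{Ws}{64}\min\{T/2,LD\}$.

\emph{The statistical term.}
Let $n_i$ count the selections of arm $i\ge2$ in the first $n$ rounds of a given segment. Let $\E_i^1$ and $\E_i^0$ denote expectation given that $i$ is good, respectively not good, in that segment. The relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/2+\alpha)$ is at most $4\alpha^2$. The chain rule and Pinsker's inequality give
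\[
\E_i^1n_i-\E_i^0n_i\le n\alpha\sqrt{2\E_i^0n_i}.
\]
Moreover, $(1-\varphi)\sum_i\E_i^0n_i\le\sum_i\E n_i\le sn$. By the Cauchy--Schwarz inequality, the expected number of selections of good arms in these rounds is
\[
\varphi\sum_i\E_i^1n_i=\varphi\sum_i\E n_i+\varphi(1-\varphi)\sum_i(\E_i^1n_i-\E_i^0n_i)\le sn\Big(\frac12+\alpha\sqrt{\frac{2sn}{N'}}\Big).
\]
Take $\alpha=\min\{\frac14,\frac1{16}\sqrt{N'/(2sn)}\}$. By \eqref{eq:lbgap}, each segment costs at least $W\alpha sn/32$. The average regret is therefore at least a constant multiple of $W\min\{sT,\sqrt{sNLT}\}$.

Some instance has regret at least the larger of the two averages. Either $L=T$ or $sL\ge(s+P)/2$, and the theorem follows in both cases.
\end{proof}

\end{document}
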